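# Differentially Private Top-$k$ Selection from a Limited Domain with Optimal Competitive Ratio $\tilde\Theta(k^{1/10})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider user-level private top-$k$ selection over an unknown domain, where the algorithm sees only the $\bar k+1$ largest counts and may return fewer than $k$ indices. The algorithm of Durfee and Rogers for this problem has a privacy loss that grows as $\sqrt k$ on every input. We give an algorithm in the same model that, on every histogram, returns as many indices (up to $k$) as the best private algorithm designed for that histogram's sorted counts. Its privacy parameter is larger by a factor of only $\tilde O(k^{1/10})$, and we prove that the exponent $1/10$ is optimal. Earlier threshold and stability guarantees, even combined, give no exponent below $1/4$. The analysis rests on instance-specific lower bounds, which Durfee and Rogers left open. We also lower their worst-case threshold, both for one query and under pay-what-you-get composition.

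## 1 Introduction

Analytics systems can quickly report the most frequent elements of a dataset, but usually cannot list every element that might have occurred. Durfee and Rogers [DR19] showed how to add differential privacy on top of such a system. Their algorithm requests the top-$\bar k$ elements and the next count $h_{(\bar k+1)}$. It returns up to $k$ elements whose noisy counts exceed a noisy threshold. When one user may affect any number of counts, their main theorem gives $(\varepsilon,\delta)$-differential privacy with a threshold lying

$$\Theta\!\left(\varepsilon^{-1}\sqrt{k\min\{k,\ln(1/\delta)\}}\;\ln(\bar k/\delta)\right)\tag{1}$$

above $h_{(\bar k+1)}$.

The factor $\sqrt k$ is necessary for some histograms and wasteful for others. For example, a gap of $\tilde O(1/\varepsilon)$ just below the $k$th count lets us release the whole top-$k$ set. We therefore ask how many elements can be released from a given histogram, and how close one algorithm can come to that number on all histograms at once.

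We answer both questions up to logarithmic factors. The first answer is a sum of inverse hazard rates of the counts. The second is that a single algorithm needs $\tilde\Theta(k^{1/10})$ times the privacy budget of one that knows the sorted counts in advance. Our algorithm privately locates a few sparsely occupied ranges of counts. It then runs the exponential mechanism with a score that increases only inside those ranges.

### 1.1 Related Work

The closest work is [DR19], from which we take the model, the peeling approach and pay-what-you-get accounting. Its composition bounds were sharpened in [DDR20, CR21], and [Rog23] gives a common analysis of several unknown domain algorithms. For unrestricted sensitivity these results keep the factor $\sqrt k$. Carvalho et al. [CWGM20] and Zhu and Wang [ZW22] avoid that factor when two consecutive counts are far apart, using stability tests in the style of [DL09]. Our sparse ranges generalize their gaps. Dick, Joseph and Raman [DJR26] also treat unknown domains, but they process individual users' records, which are unavailable in this model.

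For a known domain, Steinke and Ullman [SU17] prove a worst-case lower bound of order $\sqrt k\ln(d/k)$. Cohen et al. [CLNSS23] separate the cost of high confidence from $\sqrt k$, for both top-$k$ selection and the sparse vector technique. Cohen and Lyu [CL23] give a general method for charging only positive outcomes. Our threshold test is in this line of work. It combines bounded noise [DK22] with a hidden shift that moves two thresholds in opposite directions [BSU17].

Competing with algorithms that know the input up to relabeling is a benchmark from [ABC17, VV16]. See [AD20] for other instance-specific benchmarks in privacy. Our lower bounds use the correlation method of fingerprinting [BUV14, SU17], with random signs as in [SZ20]. The quantity $V$ below was suggested by weighted Hardy inequalities [Muc72].

## 2 Preliminaries

Fix $1\le k\le\bar k<d$. Algorithms take a histogram $h\in\mathbb N^d$, with sorted counts $h_{(1)}\ge\dots\ge h_{(d)}$, and return distinct indices. We work with unrestricted sensitivity: $h$ and $h'$ are *neighbors* if $h-h'$ or $h'-h$ lies in $\{0,1\}^d$.

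Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the other's probability, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its outputs on neighbors are $(\varepsilon,\delta)$-close. We use basic composition: these parameters add over adaptively chosen steps [DR14].

All privacy parameters satisfy $0<\varepsilon\le1$ and $0<\delta\le1/4$. We write $L=\ln(4/\delta)$, $\Lambda=\ln(\bar k/\delta)$ and $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$. The letter $C$ denotes a sufficiently large absolute constant.

The *margin* of index $i$ is
$$x_i=\max\{h_i-h_{(\bar k+1)},0\}.$$
At most $\bar k$ margins are positive. Neighbors satisfy $\|x-x'\|_\infty\le1$, because adding a user raises each of $h_i$ and $h_{(\bar k+1)}$ by $0$ or $1$.

An algorithm is *strict* if it returns only indices of positive margin. This costs almost no generality. An $(\varepsilon,\delta)$-DP algorithm confined to the top-$\bar k$ returns a given index of margin zero with probability at most $\delta$, since raising all other counts by one removes that index from the top-$\bar k$. Deleting such indices changes the output with probability at most $\bar k\delta$, and so gives a strict $(\varepsilon,5\bar k\delta)$-DP algorithm.

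**Definition 2.1.** A histogram $h$ is *$(m;\varepsilon,\delta)$-feasible* if some strict $(\varepsilon,\delta)$-DP algorithm, run on a uniformly random relabeling of $h$, returns at least $m$ indices with probability at least $1/2$.

This algorithm may be designed for $h$ and may read its entire input. The relabeling expresses that the domain is unknown. By permuting the input at random and undoing the permutation afterwards, we may take the algorithm to be *symmetric*: relabeling its input relabels its output distribution.

Given $U\subseteq[d]$ and an integer $w\ge1$, *bin* $j\ge1$ consists of the $i\in U$ with $(j-1)w<x_i\le jw$. Let $n_j$ be its size, and let $N_j=|\{i\in U:x_i>jw\}|$. For $\mu>0$ define
$$v_j^*=1+\frac{N_j}{\max\{1,n_j\}},\qquad V_{w,\mu}(h,U)=\sum_{j:\,N_j\ge\mu}v_j^*.$$
We omit $U$ when $U=[d]$.

## 3 Main Algorithm and Results

Our algorithm has three components.

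**A threshold test.** The procedure $\mathsf{Test}(K,n,\varepsilon,\delta)$ of Section 4, for $1\le K\le n$, answers integer queries $z$ with a bit and halts after $K$ ones. It always answers $0$ when $z\le0$. It always answers $1$ when $z$ is at least its *width*, which is
$$O\!\left(\frac{L+\sqrt{K\min\{K,L\}}\,\ln(en/K)}{\varepsilon}\right).\tag{2}$$

**A score for sparse ranges.** Fix $U$, $\mu$ and $w=4u$ with $u$ a positive integer, and put $c_j=(j-\frac12)w$. For $v\ge1$, call $(j,v)$ *$r$-thin* if
$$|\{i\in U:x_i>c_j+r\}|\ \ge\ \max\big\{\mu,\ (v-1)\,|\{i\in U:c_j-r<x_i\le c_j+r\}|\big\}.$$
Let $z_{j,v}=r^*-u$, where $r^*$ is the largest $r\in\{1,\dots,2u\}$ for which this holds, or $0$ if there is none.

**Warped peeling.** Given values $(v_j)_{j\in J}$ with sum $V$, set $\Gamma=\ln(8\bar k^2/\delta)$ and
$$\phi(y)=\Gamma\sum_{j\in J}\frac{v_j}{V}\operatorname{clip}\!\left(\frac{y-c_j}{u}\right).$$
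The procedure $\mathsf{Peel}(b,\delta)$ draws $b$ indices without replacement from $\{i\in U:x_i>0\}$. Each draw has probabilities proportional to $e^{\phi(x_i)}$, as in the exponential mechanism [MT07].

> **Algorithm 1: Warped top-$k$ from the limited domain**
>
> Set $D=\lceil k^{1/10}\rceil$, $\kappa=28800D^2$, $u=\lceil CD\Lambda^3/\varepsilon\rceil$ and $w=4u$. Set $Q=8(1+\lfloor\log_2k\rfloor)$ and $(\varepsilon_1,\delta_1)=(\varepsilon,\delta)/(4Q)$. Start with an empty list $S$, and return it as soon as $|S|=k$.
>
> 1. **Sweep.** Start $\mathsf{Test}(k,2\bar k,\varepsilon/2,\delta/2)$ and let $G$ be its width. For $j=\lfloor\max_ix_i/G\rfloor,\dots,0$, visit the $i\notin S$ with $x_i>0$ in a fixed public order. Append $i$ to $S$ if the query $x_i-jG$ is answered $1$.
> 2. For $m=2^{\lfloor\log_2k\rfloor},\dots,4,2,1$, perform the following round eight times, each time with $U=[d]\setminus S$ and $\mu=m/4$.
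>    - **Search.** Set $J=\emptyset$ and $I=\lfloor\log_2(\bar k+1)\rfloor$. Start $\mathsf{Test}(D^2,D^4(I+1),\varepsilon_1,\delta_1)$. For $v=2^I,\dots,2,1$ and each $j\in[D^4]\setminus J$, query $z_{j,v}$. On answer $1$, add $j$ to $J$ with $v_j=v$. End the search if $|J|=D^2$.
>    - **Draw.** Let $b=\min\{\lceil m/8\rceil,k-|S|\}$. If $b\le\kappa\sum_{j\in J}v_j$, append the output of $\mathsf{Peel}(b,\delta_1)$ to $S$.
> 3. Return $S$ followed by $\bot$.

The algorithm is strict. It uses only the positive margins, so it needs the same data access as [DR19].

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. On every histogram $h$, the following hold with probability one.*

*(a) For every $k'\le k$, it returns at least $k'$ indices whenever $h$ is $(k';\varepsilon_0,\delta_0)$-feasible for some*
$$\varepsilon_0\le\frac{\varepsilon}{C\,k^{1/10}\ln^3(\bar k/\delta)},\qquad\delta_0\le\frac{\varepsilon_0}{(4\bar k)^4}.$$

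*(b) It returns either $k$ indices or every index with $h_i\ge h_{(\bar k+1)}+G$, where*
$$G=O\!\left(\frac{L+\sqrt{k\min\{k,L\}}\,\ln(e\bar k/k)}{\varepsilon}\right).$$

*(c) The $t$th returned index has count greater than $h_{(t)}-2G$, for every $t$.*

#### Instance-Specific Bounds

Part (a) relies on a description of the feasible histograms.

**Theorem 2.**

*(a) If $h$ is $(k;\varepsilon,\delta)$-feasible with $\delta\le\varepsilon/(4\bar k)^4$, then $V_{w,k/4}(h)\ge k/7200$ for every integer $1\le w\le1/\varepsilon$.*

*(b) Let $\kappa\ge1$, and let $w\ge C\sqrt\kappa\,\Lambda^2/\varepsilon$ be a multiple of $4$. If $V_{w,2k}(h)\ge k/\kappa$, then $h$ is $(k;\varepsilon,\delta)$-feasible.*

The algorithm in Theorem 2(b) depends on $h$. For a single algorithm, the factor $k^{1/10}$ in Theorem 1 is necessary up to logarithms, even with no accuracy requirement.

**Theorem 3.** *Let $k\ge C$, $\bar k\ge3k$ and $\delta\le\varepsilon/(4\bar k)^4$. For every strict $(\varepsilon,\delta)$-DP algorithm there is a histogram on which it returns at most $k/4$ indices in expectation, although that histogram is $(k;\varepsilon_0,\delta_0)$-feasible whenever*
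$$\varepsilon_0\ge\frac{C\,\varepsilon\ln^2(\bar k/\delta_0)}{k^{1/10}}.$$

#### Pay-what-you-get Composition

The sweep alone can serve many queries from one budget.

**Theorem 4.** *Let $1\le K\le\ell\bar k$. There is an $(\varepsilon,\delta)$-DP algorithm for $\ell$ adaptively chosen top-$k_t$ queries, each limited to its top-$\bar k$, with the following properties. It keeps a budget, initially $K$, and accepts any $k_t$ up to the remaining budget. It charges one unit per returned index and nothing for $\bot$. Every answer satisfies Theorem 1(b) and (c), with $k_t$ in place of $k$ and*
$$G=O\!\left(\frac{L+\sqrt{K\min\{K,L\}}\,\ln(e\ell\bar k/K)}{\varepsilon}\right).$$

### 3.1 Accuracy Comparisons

Up to constants, the threshold in Theorem 1(b) never exceeds (1). It is smaller by a factor of order $\ln(k/\delta)$ when $\bar k=O(k)$ and $k\ge L$. In the same way, Theorem 4 replaces the multiplier $\ln(\ell\bar k/\delta)$ of [DR19] by $\ln(e\ell\bar k/K)$. The error in Theorem 1(c) has an additive term $L/\varepsilon$ that the accuracy bound of [DR19] lacks, but it holds with certainty.

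The polynomial improvement is in Theorem 1(a). Take $\bar k=3k$ and a small $\varepsilon_0$, and let all unspecified counts be zero.

* Give $2k$ indices the count $H$. By Theorem 2(b), this histogram is feasible at $\varepsilon_0$ for some $H=\tilde O(1/\varepsilon_0)$. The threshold (1) falls below $H$ only when $\varepsilon=\tilde\Omega(k^{1/2}\varepsilon_0)$.
* Add about $\sqrt k$ counts evenly spaced in $[0,H]$. With $k^{1/4}$ bins we get $V_{w,2k}=\Omega(k)$, so some $H=\tilde O(k^{1/4}/\varepsilon_0)$ is feasible. Consecutive counts differ by $O(H/\sqrt k)$. Both (1) and the gap conditions of [CWGM20, ZW22] now require $\varepsilon=\tilde\Omega(k^{1/4}\varepsilon_0)$.

Theorem 1 needs only $\varepsilon=\tilde O(k^{1/10}\varepsilon_0)$, on these and all other histograms.

### 3.2 Our Techniques

The proof of Theorem 1(a) has three steps.

1. Swapping indices with nearby counts barely changes a private algorithm's output. This limits how quickly its inclusion probabilities rise from bin to bin. On a feasible histogram it forces $\sum_jv_j^*=\Omega(m)$ when $m$ indices are still missing (Lemma 7.2).
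2. The sweep takes every index with margin above $\tilde O(\sqrt k/\varepsilon)$. With bins of width about $D/\varepsilon$, only about $\sqrt k/D$ bins remain. We can privately find the best $D^2$ of them, and these carry about a $D^3/\sqrt k$ share of the sum.
3. Warped peeling can afford about $D^2V$ draws (Lemma 5.2). This is a constant fraction of $m$ once $D^5\ge\sqrt k$.

For Theorem 3 we hide the sparse ranges at random positions and show that using enough of them would reveal those positions.

## 4 A Sparse Vector Test with Bounded Error

This section defines $\mathsf{Test}(K,n,\varepsilon,\delta)$ and applies it to the sweep. Set
$$R=\Big\lceil\frac{2L}\varepsilon\Big\rceil,\quad q=\frac K{2n},\quad\lambda=\frac{\varepsilon}{80\sqrt{K\min\{K,L\}}},\quad G=2R+1+\Big\lceil\frac{1+\frac12\ln(4/q)}{\lambda}\Big\rceil,$$
$$\psi_0(y)=\operatorname{clip}(\lambda y)^2,\qquad\psi_1(y)=\max\{q,\ \operatorname{sech}^2(\lambda\min\{y,0\})\}.$$
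The test draws one hidden $\rho\in\{0,\dots,R\}$ with probability proportional to $e^{-\varepsilon\rho/2}$. Using fresh randomness for each query $z$, it answers $1$ with probability
$$p_\rho(z)=\psi_0(z-R+\rho)\,\psi_1(z-G+R-\rho).$$
This probability is $0$ for $z\le0$ and $1$ for $z\ge G$, and $G$ satisfies (2).

Fix two neighboring inputs. A query with values $z,z'$ on them is *idle* if both values are at most $0$ or both are at least $G$.

**Lemma 4.1.** *Suppose that finitely many queries are chosen adaptively, that each has $|z-z'|\le1$, and that at most $n$ are not idle. Then the two answer sequences are $(\varepsilon,\delta)$-close.*

The proof appears in Appendix A.

**Lemma 4.2.** *The sweep is $(\varepsilon/2,\delta/2)$-DP, and its output satisfies Theorem 1(b) and (c).*

*Proof.* Fix neighbors. We may start both runs at a common level and let them visit all unreturned indices of $[d]$. The added queries are nonpositive in the run they are added to, so they change nothing. The next query and the output are now determined by the answers.

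A query on index $i$ at level $j$ is not idle only if $\max\{x_i,x_i'\}>jG$ and $\min\{x_i,x_i'\}<(j+1)G$. The two margins are integers differing by at most one, so this holds for at most one $j$. It holds for none if both margins vanish. Hence at most $2\bar k$ queries are not idle, and Lemma 4.1 applies.

An index with $x_i\ge G$ is accepted by level $0$ unless the list fills first, which gives (b). An index accepted at level $j$ has margin above $jG$. At that moment every unreturned index has margin below $(j+2)G$, since it was rejected at level $j+1$ or $j$ is the first level. Before the $t$th acceptance one of the true top $t$ indices is unreturned, which gives (c). ∎

## 5 Warped Limited Domain Algorithm

We now prove that Algorithm 1 is private. We first show that the search certifies thin ranges, and then that this certificate makes peeling cheap.

### 5.1 Properties of Thin Ranges

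**Lemma 5.1.** *Each $z_{j,v}$ changes by at most one between neighbors. Suppose it is submitted to a test of width at most $u$. If $N_j\ge\mu$ and $v\le v_j^*$, the answer is $1$. If the answer is $1$, then $(j,v)$ is $u$-thin.*

*Proof.* Thinness is preserved when $r$ decreases. If $\|x-x'\|_\infty\le1$, then $r$-thinness for $x$ implies $(r-1)$-thinness for $x'$, because the set above the range can only grow and the set inside can only shrink. This gives the sensitivity bound.

The range of radius $2u$ is exactly bin $j$. So $N_j\ge\mu$ and $v\le v_j^*$ imply $z_{j,v}=u$, which is answered $1$. Finally, an answer of $1$ implies $z_{j,v}>0$, that is, $r^*>u$. ∎

### 5.2 Warped Peeling Exponential Mechanism

**Lemma 5.2.** *Fix neighbors, and suppose $(j,v_j)$ is $u$-thin on both for every $j\in J$. Let $\kappa\ge1$, $1\le b\le\min\{1+\mu/2,\kappa V\}$ and $u\ge2\sqrt\kappa\,\Gamma^2/\varepsilon$. Then $\mathsf{Peel}(b,\delta)$ has enough candidates for all $b$ draws, and its two output distributions are $(\varepsilon,\delta)$-close.*

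*Proof.* At most $\mu/2$ indices are removed before any draw. So, for each $j\in J$, at least half of the indices of $U$ with margin above $c_j+u$ remain. Taking the largest $j$ shows that a candidate of weight $e^\Gamma$ always remains.

A candidate present in only one run has margin $1$ there, and so has weight $1$. The probability of ever drawing such a candidate is at most $\bar k^2e^{-\Gamma}=\delta/8$. Coupling draw by draw, each run is within total variation distance $\delta/8$ of the run restricted to the common candidates. We analyze the restricted runs. They keep every index with margin above any $c_j+u$.

Fix the earlier draws, and let $P,P'$ be the two distributions of the next one. Put $a_i=\phi(x_i)-\phi(x_i')$ and $\beta=\Gamma/u$. If $a_i\ne0$, then $x_i,x_i'\in[c_j,c_j+u]$ for a unique $j\in J$, and $|a_i|\le\beta v_j/V$.

Each candidate above this range weighs at least as much as each candidate inside it. By thinness, the remaining candidates above it are at least $(v_j-1)/2$ times as numerous. So $P$ gives the range probability at most $2/(v_j+1)$, and
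$$\mathbb E_P[a_i^2]\le\sum_{j\in J}\frac2{v_j}\cdot\frac{\beta^2v_j^2}{V^2}=\frac{2\beta^2}V.$$

Let $s=\Gamma/\varepsilon\ge1$, so that $s\beta\le1/(2\sqrt\kappa)$. We have $P(i)/P'(i)=e^{a_i}\,\mathbb E_P[e^{-a}]$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$. The linear terms cancel, leaving
$$\mathbb E_P\big[(P/P')^s\big]=\mathbb E_P[e^{sa}]\,\big(\mathbb E_P[e^{-a}]\big)^s\le e^{(s^2+s)\mathbb E_P[a^2]}\le e^{4s^2\beta^2/V}\le e^{1/(\kappa V)}.$$
Over $b\le\kappa V$ draws, the likelihood ratio therefore has $s$th moment at most $e$. By Markov's inequality it exceeds $e^\varepsilon$ with probability at most $e^{1-\Gamma}\le e\delta/8$.

The same argument applies with the runs exchanged. Undoing the two restrictions gives a total additive term of at most $(e+1+e^\varepsilon)\delta/8\le\delta$. ∎

*Proof of privacy in Theorem 1.* Fix neighbors, and consider a round given all earlier outputs. Its search is $(\varepsilon_1,\delta_1)$-close by Lemmas 4.1 and 5.1.

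If a search outcome is possible on both inputs, Lemma 5.1 certifies thinness on both. The draw has $b\le1+m/8=1+\mu/2$. Since $Q$ and $\ln(8\bar k^2/\delta_1)$ are $O(\Lambda)$, our choice of $u$ meets the requirement of Lemma 5.2 at $(\varepsilon_1,\delta_1)$.

If a search outcome is possible on only one input, define the draw on the other input to have the same distribution. This changes neither run. Basic composition now gives total parameters $(\varepsilon/2+2Q\varepsilon_1,\ \delta/2+2Q\delta_1)=(\varepsilon,\delta)$. ∎

*Proof of Theorem 2(b).* Take $U=[d]$ and $\mu=2k$. Build into the algorithm the set $J=\{j:N_j\ge2k\}$ and the values $v_j=v_j^*$ of the target histogram $h$. On any input, submit $\min_{j\in J}z_{j,v_j}$ to $\mathsf{Test}(1,1,\varepsilon/2,\delta/2)$, whose width is $O(L/\varepsilon)\le u$. Run $\mathsf{Peel}(k,\delta/2)$ if the answer is $1$, and otherwise return nothing.

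Privacy follows as in the preceding proof. By Lemma 5.1, the answer is $1$ on every relabeling of $h$. ∎

## 6 Pay-what-you-get Composition

Lemma 4.1 allows adaptive queries, so many sweeps can share one test.

*Proof of Theorem 4.* Answer each query by a sweep that stops at $k_t$ indices, using a single instance of $\mathsf{Test}(K,2\ell\bar k,\varepsilon,\delta)$ throughout. Fix the analyst's randomness and two neighboring datasets. The answers so far determine the next pair of neighboring histograms.

As in Lemma 4.2, each sweep makes at most $2\bar k$ queries that are not idle. Answers equal to $1$ correspond exactly to returned indices. Lemma 4.1 gives privacy, and the accuracy argument of Lemma 4.2 is unchanged. ∎

## 7 Accuracy Analysis

We first bound what any private algorithm can return from a fixed histogram, and then show that Algorithm 1 keeps up with this bound.

Let $\mathcal A$ be strict, symmetric and $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/(4\bar k)^4$. If $\|h-h'\|_\infty\le2/\varepsilon$, then $h$ and $h'$ are joined through their coordinatewise maximum by at most $4/\varepsilon$ neighbor steps. Iterating the privacy inequality gives, for every bounded $F\ge0$,
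$$\mathbb E F(\mathcal A(h))\le e^4\,\mathbb EF(\mathcal A(h'))+\gamma\sup F,\qquad\gamma=\frac{e^4\delta}{\varepsilon}\le\frac1{4\bar k^4}.\tag{3}$$

**Lemma 7.1.** *Let $E$ be a set of ordered pairs that splits into two matchings and involves at most $\bar k$ indices. Suppose the counts in each pair differ by at most $2/\varepsilon$. For $S=\mathcal A(h)$ and $\pi=(i,i')\in E$, put $\nabla_\pi=\mathbf 1[i\in S]-\mathbf 1[i'\in S]$. Let each $\alpha_\pi\in[-1,1]$ depend only on which unpaired indices lie in $S$. Then*
$$\Big(\mathbb E\sum_{\pi\in E}\alpha_\pi\nabla_\pi\Big)^2\le110\;\mathbb E\sum_{\pi\in E}\alpha_\pi^2\nabla_\pi^2+\frac1{4\bar k^2}.$$

*Proof.* Let $T$ be the sum over one of the matchings, so $|T|\le\bar k/2$. Given signs $\sigma_\pi$, form $h^\sigma$ by swapping the counts in each pair with $\sigma_\pi=-1$. By symmetry, $T$ evaluated on $\mathcal A(h^\sigma)$ is distributed as $\sum\sigma_\pi\alpha_\pi\nabla_\pi$ evaluated on $\mathcal A(h)$.

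Apply (3) to $T^2$ and average over independent uniform signs. This gives $\mathbb ET^2\le e^4\,\mathbb E\sum\alpha_\pi^2\nabla_\pi^2+\gamma\bar k^2/4$. Combine the two matchings using $(T_1+T_2)^2\le2T_1^2+2T_2^2$ and $e^4<55$. ∎

**Lemma 7.2.** *Let $m\ge1$ and $w\le1/\varepsilon$. If $\mathcal A(h)$ contains at least $m$ indices of $U$ with probability at least $1/2$, then $V_{w,m/4}(h,U)\ge m/7200$.*

*Proof.* Let $p_j$ be the average probability that an index of bin $j$ is returned, with $p_j=0$ for an empty bin.

Lowering the count of an index in bin $1$ to $h_{(\bar k+1)}$ makes its margin zero. By (3) and strictness, each such index is returned with probability at most $\gamma$. So $p_1\le\gamma$. Since $\bar k\gamma<1/2$, we also get $N_1\ge m$.

Put $R_s=\sum_{j\le s}1/\max\{1,n_j\}\ge1/\bar k$. We claim that
$$p_s\le900R_s.\tag{4}$$
This is immediate if one of the first $s$ bins is empty. Otherwise let $P=p_{s'}$ be the largest of $p_1,\dots,p_s$. For each $j<s'$, choose a uniformly random matching of size $m_j=\min\{n_j,n_{j+1}\}$ from bin $j+1$ to bin $j$, and give its pairs the coefficient $1/m_j$. Splitting by the parity of $j$ gives two matchings.

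Averaged over these choices, the linear sum in Lemma 7.1 has mean $P-p_1$. The sum of squares has mean at most $\sum_{j<s'}(p_j+p_{j+1})/m_j\le4PR_s$. By Jensen's inequality, $(P-p_1)^2\le440PR_s+1/(4\bar k^2)$, and hence
$$P^2\le880PR_s+1/\bar k^2.$$
Either $P<R_s$, or $1/\bar k^2\le PR_s$ and $P\le881R_s$. This proves (4).

Let $t\ge1$ be the last bin with $N_t\ge m/4$, and write $V^*=V_{w,m/4}(h,U)\ge1$. Bounding the expected number of returned indices of $U$,
$$\frac m2\le N_{t+1}+900\sum_{s\le t+1}n_sR_s\le\frac m4+900\sum_{j\le t+1}\frac{n_j+\dots+n_{t+1}}{\max\{1,n_j\}}\le\frac m4+900(V^*+1).$$
Therefore $m/4\le1800V^*$. ∎

*Proof of Theorem 2(a).* Apply Lemma 7.2 with $U=[d]$ and $m=k$. ∎

*Proof of Theorem 1(a)–(c).* Part (b) is in Lemma 4.2. If step 2 is reached, all remaining margins are below $G$. Step 2 returns only positive margins, so it preserves (c).

For (a), we use three consequences of the parameter choices:

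* The sweep has width $G=O(\sqrt k\,\Lambda^{3/2}/\varepsilon)\le D^4w$.
* Each search has width $O(D\Lambda^{5/2}/\varepsilon)\le u$.
* We have $w\le1/\varepsilon_0$, once the constant in the theorem is large enough relative to the one in Algorithm 1.

Call $k'-|S|$ the *deficit*. Consider a round with parameter $m$ that begins with deficit at least $m$. The symmetric algorithm witnessing feasibility returns at least $m$ indices of $U$ with probability at least $1/2$. Lemma 7.2, applied at $(\varepsilon_0,\delta_0)$, gives $V^*=V_{w,m/4}(h,U)\ge m/7200$.

Every bin $j$ counted in $V^*$ has $j\le D^4$, since the remaining margins are below $D^4w$. Let $\hat v_j$ be the largest power of two not exceeding $v_j^*\le\bar k+1$. By Lemma 5.1, the query $z_{j,\hat v_j}$ is answered $1$ if it is asked.

Write $V=\sum_{j\in J}v_j$. If a counted bin $j$ lies in $J$, then $v_j\ge\hat v_j$. If it does not, the search ended after accepting $D^2$ values, each at least $\hat v_j$, so $\hat v_j\le V/D^2$. Therefore
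$$V^*\le2V+2D^4\cdot V/D^2\le4D^2V.$$
It follows that $\kappa V\ge m$, so the round draws $\lceil m/8\rceil$ indices.

Thus the eight rounds with parameter $m$ turn a deficit below $2m$ into a deficit below $m$. The initial deficit is below twice the first value of $m$. So the final deficit is below one. ∎

## 8 Optimality of the Competitive Ratio

We prove Theorem 3 using large clusters of equal counts, joined by a sparse ladder. Half of the clusters have hidden positions. Feasibility is invariant under relabeling, so it suffices to treat a symmetric algorithm $\mathcal A$.

In this section, set
$$A=10^7,\quad D=\big\lfloor(k/(32A))^{1/10}\big\rfloor\ge16,\quad M=D^4,\quad a=AD^3,\quad B=AD^6,\quad r=\lceil1/\varepsilon\rceil.$$
*Level* $y$ means count $yr$. For $g\in\{0,\dots,D\}^M$, define $h(g)$ using the following fixed disjoint sets of indices.

* The *clusters* $\mathcal C_0,\dots,\mathcal C_{2M}$ lie at levels $y_{2j}=jD$ and $y_{2j-1}=(j-1)D+g_j$. The top cluster has $2k$ indices, and each of the others has $B$.
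* The *ladder sets* $\mathcal L_0,\dots,\mathcal L_{MD}$ have $a$ indices each, and $\mathcal L_y$ lies at level $y$.

All other counts are zero. Apart from the top cluster, these sets contain $2MB+a(MD+1)\le4AD^{10}\le k/8$ indices. In particular $h_{(\bar k+1)}=0$.

**Lemma 8.1.** *Every $h(g)$ is $(k;\varepsilon_0,\delta_0)$-feasible for the parameters in Theorem 3.*

*Proof.* Let $w=4\lfloor Dr/16\rfloor$, so $Dr/8\le w\le Dr/4$. Between consecutive even-numbered clusters there is an open interval of length at least $Dr/2\ge2w$ that contains no cluster. This interval contains the range of a whole bin, which holds at most $aD$ indices and lies below the top cluster. So $V_{w,2k}\ge M\cdot2k/(aD)=2k/A$. Apply Theorem 2(b) with $\kappa=A$, noting that $w=\Omega(k^{1/10}/\varepsilon)$. ∎

Let $f(\mathcal X)$ be the fraction of a set $\mathcal X$ that $\mathcal A$ returns, and put $\theta_j=f(\mathcal C_j)-f(\mathcal C_{j-1})$. Strictness gives $f(\mathcal C_0)=0$, so $f(\mathcal C_{2M})=\sum_{j=1}^{2M}\theta_j$. The ladder forces these increments to be small.

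**Lemma 8.2.** *For every $g$, we have $\mathbb E\|\theta\|_2^2\le120/(AD^2)$.*

*Proof.* Write $W=\mathbb E\|\theta\|_2^2$. By symmetry, the probability that two distinct indices are both returned depends only on their counts. Hence
$$\mathbb E\big[f(\mathcal C_i)\big(f(\mathcal C_j)-f(\mathcal L_{y_j})\big)\big]$$
is zero for $i\ne j$ and lies in $[0,1/B]$ for $i=j$. Consequently
$$W\le\frac{4M}B+\mathbb E\sum_j\theta_j\big(f(\mathcal L_{y_j})-f(\mathcal L_{y_{j-1}})\big).$$

Match each $\mathcal L_{y+1}$ perfectly to $\mathcal L_y$. Give these pairs the coefficient $\theta_j$ when $y_{j-1}\le y<y_j$. The coefficients depend only on unpaired indices, and each is used on at most $aD$ pairs. The last sum above is $1/a$ times the linear sum in Lemma 7.1. Therefore
$$W\le\frac{4M}B+\frac{\sqrt{110aDW+1}}a\le\frac{4M}B+\frac W2+\frac{55D+1}a.$$
Since $M/B=D/a=1/(AD^2)$, the claim follows. ∎

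An increment has mean zero when its two clusters coincide. A large total increment must therefore be correlated with the hidden positions, which privacy forbids.

**Lemma 8.3.** *For some $g$, we have $\mathbb Ef(\mathcal C_{2M})\le1/16$.*

*Proof.* Choose independent uniform $t_j\in\{0,\dots,D-1\}$ and $\sigma_j\in\{\pm1\}$, and let $g_j=t_j+(1+\sigma_j)/2$. Put $\tau(y)=\Pr[g_j>y]$.

The function $F(y)=\mathbb E[\theta_{2j-1}\mid g_j=y]$ has $F(0)=0$ by symmetry. Summing by parts,
$$\mathbb E\theta_{2j-1}=\sum_{y=0}^{D-1}\tau(y)\big(F(y+1)-F(y)\big)=2D\,\mathbb E[\sigma_j\tau(t_j)\theta_{2j-1}].$$
In the same way, $\mathbb E[\theta_{2j}\mid g_j=D]=0$ gives
$$\mathbb E\theta_{2j}=2D\,\mathbb E[\sigma_j(\tau(t_j)-1)\theta_{2j}].$$
Define $\xi_j=\tau(t_j)\theta_{2j-1}-(1-\tau(t_j))\theta_{2j}$, a function of $t$ and the output. Then $|\xi_j|\le1$, $\|\xi\|_2\le\|\theta\|_2$, and
$$\mathbb Ef(\mathcal C_{2M})=2D\,\mathbb E\langle\sigma,\xi\rangle.$$

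Keep $t$, and compute $\xi'$ from a run in which $\sigma$ is replaced by an independent copy $\sigma'$. The two histograms differ by at most $r\le2/\varepsilon$ in each count, and $\xi'$ is independent of $\sigma$. Apply (3) for fixed $t,\sigma,\sigma'$, then average and use Lemma 8.2:
$$\mathbb E\langle\sigma,\xi\rangle^2\le e^4\,\mathbb E\langle\sigma,\xi'\rangle^2+\gamma M^2=e^4\,\mathbb E\|\xi'\|_2^2+\gamma M^2\le\frac{6601}{AD^2}.$$
Here $\gamma M^2\le1/\bar k^2\le1/(AD^2)$. So the average of $\mathbb Ef(\mathcal C_{2M})$ over $g$ is at most $2\sqrt{6601/A}<1/16$. ∎

*Proof of Theorem 3.* For the $g$ of Lemma 8.3, the algorithm returns at most $2k/16+k/8=k/4$ indices in expectation. Lemma 8.1 gives feasibility. ∎

These histograms have $h_{(k)}-h_{(\bar k+1)}=MDr=\Theta(\sqrt k/\varepsilon)$. So they also show that the factor $\sqrt k$ in Theorem 1(b) is necessary.

## 9 Conclusions and Future Directions

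With access only to the largest counts, one algorithm can match every strict algorithm tailored to the sorted histogram, at $\tilde O(k^{1/10})$ times its privacy budget. No smaller exponent is possible.

Our bounds on this ratio differ by logarithmic factors, and the constants are far from practical. The instance-specific results concern unrestricted sensitivity, and it would be useful to find the optimal ratio when each user affects at most $\Delta$ counts. Theorem 4 covers only the sweep, so a pay-what-you-get version of Theorem 1(a) also remains open.

## References

[ABC17] P. Afshani, J. Barbay, T. Chan. Instance-optimal geometric algorithms. *J. ACM*, 2017.

[AD20] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.

[BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

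[CL23] E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.

[CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. *ITCS*, 2023.

[CR21] M. Cesar, R. Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. *ALT*, 2021.

[CWGM20] R. S. Carvalho, K. Wang, L. Gondara, C. Miao. Differentially private top-$k$ selection via stability on unknown domain. *UAI*, 2020.

[DDR20] J. Dong, D. Durfee, R. Rogers. Optimal differential privacy composition for exponential mechanisms. *ICML*, 2020.

[DJR26] T. Dick, M. Joseph, V. Raman. Missing mass for differentially private domain discovery. arXiv:2603.14016.

[DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.

[DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

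[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[DR19] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. *NeurIPS*, 2019. arXiv:1905.04273.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[Muc72] B. Muckenhoupt. Hardy's inequality with weights. *Studia Mathematica*, 1972.

[Rog23] R. Rogers. A unifying privacy analysis framework for unknown domain algorithms in differential privacy. arXiv:2309.09170.

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[VV16] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[ZW22] Y. Zhu, Y.-X. Wang. Adaptive private-K-selection with adaptive K and application to multi-label PATE. *AISTATS*, 2022.

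## Appendix A: Omitted Proof from Section 4

*Proof of Lemma 4.1.* Fix $\rho<R$. We compare the first run with hidden value $\rho$ to the second run with hidden value $\rho+1$. Idle queries have the same certain answer in both. For any other query, put $p=p_\rho(z)$ and $p'=p_{\rho+1}(z')$. Let $Z$ be the likelihood ratio of its answer, and let $\chi^2=(p-p')^2/(p'(1-p'))$, read as $0$ when $p=p'$.

*Low queries.* Suppose $\max\{z,z'\}\le G-R-\ln(4/q)/(2\lambda)$. Since $\operatorname{sech}^2y\le4e^{-2|y|}$, the factor $\psi_1$ equals $q$ in both runs. The argument of $\psi_0$ is larger in the second run by an amount in $[0,2]$. So
$$p\le p'\le q\le\tfrac12,\qquad p'-p\le4\lambda\sqrt{qp'}.$$
Thus $Z\le1+8\lambda q\le e^{4\lambda}$ and $\chi^2\le32\lambda^2q$.

*High queries.* Otherwise $\min\{z,z'\}\ge R+1/\lambda$, so $\psi_0=1$ in both runs. The argument of $\psi_1$ is smaller in the second run by an amount in $[0,2]$. Almost everywhere, $0\le\psi_1'\le2\lambda\psi_1\sqrt{1-\psi_1}$. So
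$$p'\le p\le e^{4\lambda}p',\qquad p-p'\le4\lambda p\sqrt{1-p'}.$$
Thus $Z\le e^{4\lambda}$ on answer $1$, $Z\le1$ on answer $0$, and $\chi^2\le32\lambda^2p$.

Let $X=\sum\ln Z$ be the total privacy loss. We show that $\Pr[X>\varepsilon/2]\le\delta/2$ in the first run.

If $K\le L$, then always $X\le8\lambda qn+4\lambda K=8\lambda K\le\varepsilon/2$.

Suppose $K>L$, and set $s=4L/\varepsilon$, so that $s\ge1$ and $4\lambda s\le1/5$. Let $\eta=q$ for a low query and $\eta=p$ for a high query. Write $\mathbb E$ and $\mathbb E'$ for conditional expectations in the two runs. Since $\mathbb E'Z=1$, Taylor's theorem gives
$$\mathbb EZ^s=\mathbb E'Z^{s+1}\le1+s^2e^{4\lambda s}\chi^2\le e^{40s^2\lambda^2\eta}.$$
Hence $\exp(sX-40s^2\lambda^2\sum\eta)$ has expectation at most one.

An answer $Y$ with success probability $p$ satisfies $\mathbb Ee^{-Y}\le e^{-p/2}$. So $\exp(\frac12\sum p-\sum Y)$ also has expectation at most one. Recall that $\sum Y\le K$. By Markov's inequality, except with probability $2e^{-L}=\delta/2$,
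$$\sum\eta\le nq+2(K+L)\le5K\qquad\text{and}\qquad X\le200s\lambda^2K+\frac Ls=\frac\varepsilon8+\frac\varepsilon4.$$

Finally, each hidden value $\rho<R$ is exactly $e^{\varepsilon/2}$ times as likely as $\rho+1$, and the value $R$ has probability at most $e^{-\varepsilon R/2}\le\delta/4$. Averaging over $\rho$ gives the $(\varepsilon,\delta)$ inequality in one direction. Exchanging the inputs gives the other. ∎
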